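# On Fair Epsilon Nets with Overlapping Groups and Fair Hitting Sets with Few Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A data summary should meet every large query range and also represent the demographic groups in the data. Dehghankar, Sintos and Asudeh formalized this for $k$ disjoint groups (colors) as the fair $\varepsilon$-net and fair geometric hitting set problems. Zhou et al. removed the $\log k$ factor from their bounds. This leaves nets of size $O(\frac d\varepsilon\log\frac1\varepsilon)$ and an $O(d\log\mathsf{OPT})$ approximation in VC dimension $d$. We improve on these results in two ways.

First, we allow groups to overlap. Suppose that each point has one color and lies in at most $t$ further groups. We construct an $\varepsilon$-net of size $O(\frac d\varepsilon\log\frac1\varepsilon)$ that meets every color quota up to rounding and every further quota up to $O(\sqrt t)$ points. Both bounds are optimal in the worst case. The algorithm takes polynomial time in a real-arithmetic model.

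Second, for disks, pseudodisks and halfspaces in $\mathbb R^3$, and any fixed number of disjoint groups, we give an exactly fair 2-approximation for hitting set. If the ratios are also fixed, we give an approximation scheme. These results hold under demographic parity. They also hold under custom ratios when each group has at least twice as many points as an optimal solution takes from it. The factor 2 is optimal unless P = NP.

## 1 Introduction

### 1.1 Motivation

An $\varepsilon$-net is a subset of the data that contains a point of every range holding an $\varepsilon$ fraction of the data. A system can answer large range queries from the net alone, so the composition of the net determines which records users see.

Dehghankar, Sintos and Asudeh [1] therefore required each group to receive a prescribed share of the net. Their sampling algorithm returns a fair net that is larger than a standard one by a factor $O(\log k)$. It leads to an $O(d\log\mathsf{OPT}\cdot\log k)$ approximation for Fair Geometric Hitting Set (FGHS). Zhou, Zhao, Cai and Zhang [2] removed the factor $\log k$ from both bounds by sampling each group separately. Two limitations remain.

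**Example 1.** A map displays restaurants from a summary. The operator wants proportional exposure by owner's ethnicity, owner's gender, cuisine and price band. Each restaurant belongs to four groups, whereas [1, 2] allow one. Making every combination of values a color does not solve the problem: there may be as many combinations as restaurants, and rounding their quotas then constrains nothing.

The second limitation is the approximation factor. Without fairness, hitting set for disks has a polynomial-time approximation scheme (PTAS) [12]. With fairness, [1, 2] give a logarithmic factor even for two groups.

### 1.2 Technical Contributions

**Overlapping groups.** We keep the colors of [1] and add arbitrary groups, at most $t$ per point. Theorem 8 shows that these groups cost only a constant factor in the size of the net, provided their quotas may be missed by $O(\sqrt t)$ points. The error does not depend on $\varepsilon$, on the size of the data, or on the number of groups. Proposition 9 shows that an error below a constant times $\sqrt t$ can force the net to contain more than half of the data.

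The construction has a deterministic version that handles weights in polynomial time. The deterministic method of [1] takes time depending on the total integer weight and assumes that group sizes are powers of two. Corollary 10 carries the result over to FGHS.

**Few groups.** For range spaces with planar exchange graphs and fixed $k$, Theorem 14 computes an exactly fair hitting set of size at most
$$\min\{2\,\mathsf{OPT},\ (1+\delta)\mathsf{OPT}+q\},$$
where $q$ is the common denominator of the ratios. Custom ratios need the supply condition stated in the abstract. The main step is an approximation scheme for hitting set with $k$ separate budgets, which may differ by arbitrary factors.

| Problem | Earlier bound | This paper |
|---|---|---|
| Fair $\varepsilon$-net | $O(\frac d\varepsilon\log\frac1\varepsilon)$, disjoint groups [2] | Same size, $t$ further groups per point, error $\Theta(\sqrt t)$ |
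| FGHS, VC dimension $d$ | $O(d\log\mathsf{OPT})$, disjoint groups, enough supply [2] | Same factor, overlapping groups, error $O(\sqrt t)$, multiset output |
| FGHS, planar exchange graphs, fixed $k$, enough supply | $O(\log\mathsf{OPT})$ [2]; $O(k)$ via [16] | Factor 2, which is tight; PTAS for fixed ratios |

### 1.3 Paper Organization

Section 2 defines the problems and Section 3 collects the known results we use. Section 4 treats fair $\varepsilon$-nets, and Section 5 treats FGHS. Section 6 discusses related work and the origin of the techniques.

## 2 Preliminaries

### 2.1 Notations

**Range spaces.** $(X,\mathcal R)$ is a range space with $n$ points and VC dimension at most $d$, where $d\ge1$. When the ranges are listed, $m=|\mathcal R|$. For $x\in\mathbb R^X$ and $A\subseteq X$, write $x(A)=\sum_{p\in A}x_p$. The indicator vector of $A$ is $\mathbf 1_A$. Points of a multiset are counted with multiplicity.

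**Demographic groups.** The *colors* $X_1,\dots,X_k$ partition $X$ into nonempty sets. The *secondary groups* form a family $\mathcal G$ of subsets of $X$, with each point in at most $t\ge1$ of them. The setting of [1] is $\mathcal G=\emptyset$.

**Weights.** $w$ is a probability distribution on $X$. In a summary of size $s$, the *quota* of $A\subseteq X$ is $s\,w(A)$.

### 2.2 Problems

An *$\varepsilon$-net* is a set or multiset of points meeting every $R\in\mathcal R$ with $w(R)\ge\varepsilon$. A *hitting set* meets every range. We assume $\mathcal R\neq\emptyset$.

Given rational ratios $\tau_1,\dots,\tau_k\ge0$ with sum 1, a set $S$ is *fair* if $|S\cap X_c|=\tau_c|S|$ for all $c$. *Demographic parity* (DP) is the case $\tau_c=|X_c|/n$; other choices are *custom ratios* (CR). FGHS asks for a smallest fair hitting set. We assume that one exists and denote its size by $\mathsf{OPT}$.

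Let $q$ be the least positive integer for which every $\tau_cq$ is an integer. The size of a fair set is a multiple of $q$, so $q\le\mathsf{OPT}$.

## 3 Background

**Nets.** By the Sauer–Shelah lemma, the ranges have at most $(eN/d)^d$ traces on $N\ge d$ points, and at most $(N+1)^d$ traces for any $N$. For $d\ge2$ and small $\varepsilon$, some range spaces require nets of size $\Omega(\frac d\varepsilon\log\frac1\varepsilon)$, even without fairness [11].

The next fact is standard in discrepancy algorithms; see [3, 7].

**Fact 1.** *Let $Y$ be an $N\times N$ positive semidefinite (PSD) matrix and let $K\ge1$. Then $h^\top Yh\le K\sum_iY_{ii}h_i^2$ on a subspace of codimension at most $N/K$.*

*Proof.* Rows with zero diagonal entry are zero and can be ignored. Rescale the others to have unit diagonal. The trace is now at most $N$, so at most $N/K$ eigenvalues exceed $K$. Require the rescaled $h$ to be orthogonal to their eigenvectors. ∎

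**Planar exchange graphs.** A range space is *local* if, for all disjoint $A,A'\subseteq X$, there is a planar bipartite graph with sides $A,A'$ such that every range meeting both sides contains both ends of an edge. Locality survives the deletion of points or ranges.

**Theorem 2** (Mustafa and Ray [12]). *The range spaces induced on points by disks or pseudodisks in the plane, or by halfspaces in $\mathbb R^3$, are local.*

**Theorem 3** (Djidjev [13]). *There is a constant $c_0$ with the following property. The vertices of a planar graph with nonnegative vertex weights $a$ can be partitioned into $A,A',Z$ so that no edge joins $A$ to $A'$, each of $A,A'$ has at most $2/3$ of the total weight, and $a(Z)\le c_0(\sum_va_v^2)^{1/2}$.*

**Assumptions.** Sections 4 and 5.1 use exact real arithmetic. Floors, square roots, exponentials, symmetric eigendecompositions and sampling from a finite distribution are treated as polynomial-time primitives. We do not analyze bit complexity there. Section 5.2 uses only rational numbers of polynomial length.

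## 4 Fair $\varepsilon$-nets

We first give a rounding algorithm that preserves group totals and loses little mass from any given set. Applying it at successive scales produces the net.

### 4.1 Rounding with Overlapping Groups

The input is a nonnegative vector $x^0$ with integer sum. The output $y$ rounds each coordinate up or down. We set aside the integer parts and the integral coordinates, so in this subsection $x^0\in(0,1)^n$. The algorithm is a randomized variant of the spectral walk of Guo, Fang and Lu [3].

Put $B=400$, $\alpha=1/(18B)$ and $\gamma=1/(3000n^5)$. The current vector $x$ starts at $x^0$. It stays in the polytope $\mathcal P$ of vectors in $[0,1]^n$ that have the same total as $x^0$ and satisfy
$$\lfloor x^0(X_c)\rfloor\le x(X_c)\le\lceil x^0(X_c)\rceil\quad\text{for all }c.$$

Let $V$ be the set of fractional coordinates and $N=|V|$. Only coordinates in $V$ move. A color is *tight* if $x(X_c)$ is an integer. The *cells* are the tight colors and the union of all other colors. Every cell has an integer sum, so at most $N/2$ cells meet $V$.

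**Levels.** Let $\rho_\ell=Bt\,4^{-\ell}$. A group $G\in\mathcal G$ is in one of three states:

- *large*, with level $\ell(G)=-1$, if $|G\cap V|>Bt$;
- *finished*, if $|G\cap V|\le B$;
- *medium* otherwise, with the level $\ell\ge0$ for which $\rho_\ell/4<|G\cap V|\le\rho_\ell$.

Let $G$ be medium at level $\ell$, and let $\bar x$ be the value of $x$ when $G$ entered that level. For each pair $e=(G,\sigma)$ with $\sigma=\pm1$, define
$$Z_e=\sum_{i\in G}\Big(\frac{\sigma(x_i-\bar x_i)}{\sqrt{\rho_\ell}}-\frac{x_i^2-\bar x_i^2}{\rho_\ell}\Big),\qquad \Phi_e=B\,8^{-\ell-1}\exp(\alpha Z_e),\qquad u_e=\frac{\mathbf 1_{G\cap V}}{\rho_\ell}.$$
Let $g_e$ be the gradient of $Z_e$ in the coordinates $V$. Since $\rho_\ell>B$,
$$\tfrac14<\|u_e\|_1\le1,\qquad\|u_e\|_2^2\le 1/B,\qquad g_{e,i}^2\le4u_{e,i}.\tag{1}$$
The second derivative of $Z_e$ along $h\in\mathbb R^V$ is $-2\sum_iu_{e,i}h_i^2$.

**Potential.** Define
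$$D=\frac1{4t}\sum_{G\text{ unfinished}}2^{-\ell(G)}\operatorname{diag}(\mathbf 1_G),\qquad M=D+\sum_e\Phi_eu_eu_e^\top,\qquad F=\mathbf 1^\top(I-M)^{-1}\mathbf 1.$$
The matrix $M$ is PSD and entrywise nonnegative, and $0\preceq D\preceq I/2$. During a step, the levels and the vectors $u_e$ are held fixed, and primes denote derivatives along the direction of the step. The levels and vectors are updated after the step.

**Lemma 4.** *If $N\ge25$ and $M\prec I$, we can compute a subspace $W\subseteq\mathbb R^V$ of dimension at least $N/4$ such that every $h\in W$:*

1. *sums to zero on every cell and every large group;*
2. *is orthogonal to $x$, and to $g_e$ whenever $\Phi_e\ge16B$;*
3. *satisfies $F'=0$ and $F''\le0$.*

*Proof.* There are at most $N/B$ large groups. By (1),
$$\tfrac1{16}\sum_e\Phi_e\le\mathbf 1_V^\top(M-D)\mathbf 1_V\le N.$$
Hence at most $N/B$ pairs have $\Phi_e\ge16B$, and $\operatorname{tr}(M-D)\le16N/B$. Since $D\preceq I/2$, Weyl's inequality shows that $M$ has at most $64N/B$ eigenvalues above $3/4$.

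Put $Q=(I-M)^{-1}$, $v=Q\mathbf 1$, $\omega_e=\Phi_e\langle u_e,v\rangle^2$ and $Y=\sum_e\omega_eg_eg_e^\top$. Define $W$ by conditions 1 and 2, the equation $F'=0$, and two further requirements:

- $M'v$, which is linear in $h$, is orthogonal to the eigenvectors of $M$ with eigenvalue above $3/4$;
- $h$ lies in the subspace of Fact 1 for $Y$ and $K=B$.

The codimension is at most $N/2+67N/B+2\le3N/4$.

It remains to bound $F''=v^\top M''v+2(M'v)^\top Q(M'v)$. Let $E=\sum_e\omega_e\sum_iu_{e,i}h_i^2$. Direct differentiation gives
$$v^\top M''v=\alpha^2h^\top Yh-2\alpha E.$$
Let $A$ have columns $\sqrt{\Phi_e}\,u_e$. Then $AA^\top=M-D\preceq I$, and $M'v=Az$ with $z_e=\alpha\sqrt{\Phi_e}\langle g_e,h\rangle\langle u_e,v\rangle$. Thus $\|M'v\|^2\le\|z\|^2=\alpha^2h^\top Yh$.

The first requirement gives $(M'v)^\top Q(M'v)\le4\|M'v\|^2$. The second, together with (1), gives $h^\top Yh\le4BE$. Therefore
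$$F''\le9\alpha^2h^\top Yh-2\alpha E\le(36B\alpha^2-2\alpha)E=0.\qquad∎$$

**Algorithm (Round).** While $N\ge25$, take a main step. Then take pair steps until $x$ is integral, and return $y=x$.

*Main step.* Compute a PSD matrix $U$ of trace 1, with range in $W$, such that
$$U\preceq5\operatorname{diag}(U)+n^{-2}I.\tag{2}$$
Such a matrix exists even without the last term. Indeed, for every PSD matrix $Y$ on $\mathbb R^V$, Fact 1 and $\dim W>N/5$ give a unit $h\in W$ with $h^\top(Y-5\operatorname{diag}Y)h\le0$. The minimax theorem then supplies $U$. Matrix multiplicative weights [21] solves this semidefinite program to additive error $n^{-2}$ in polynomial time.

Write $U=\sum_l\mu_lh_lh_l^\top$ with unit vectors $h_l\in W$. Let $\gamma_l^\pm$ be the largest numbers in $(0,\gamma]$ with $x\pm\gamma_l^\pm h_l\in\mathcal P$. Choose $l$ with probability proportional to $\mu_l/(\gamma_l^+\gamma_l^-)$. Move by $\gamma_l^+h_l$ or $-\gamma_l^-h_l$, with probabilities that make the mean zero. The increment $\xi$ satisfies
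$$\mathbb E\xi=0,\qquad\mathbb E\,\xi\xi^\top=\nu U\quad\text{for some }\nu\le\gamma^2.\tag{3}$$

*Pair step* [9]. Choose two fractional coordinates $i,j$, of the same color if possible. Move along $\pm(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})$ until one of them is integral, choosing the sign so that the mean is zero. Different colors are paired only when each color has at most one fractional coordinate, so $x$ stays in $\mathcal P$.

**Correctness and runtime analysis.**

**Lemma 5.** *Round takes at most $3n/\gamma^2$ main steps and runs in time $t\,n^{O(1)}$. It always returns an integral $y\in\mathcal P$ with $|y(G)-x^0(G)|=O(\sqrt t)$ for every $G\in\mathcal G$.*

*Proof.* Since $\xi\perp x$, a main step increases $\|x\|^2$ by $\|\xi\|^2$. Hence $\sum\|\xi\|^2\le n$ over all main steps. A step shorter than $\gamma$ makes a new coordinate integral or a new color tight, which happens at most $2n$ times. This bounds the number of steps. At most $tn$ groups are nonempty, which gives the running time.

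We show that throughout the main steps
$$M\prec I,\qquad F\le3n,\qquad\Phi_e\le32B.$$

*Updates do not increase $F$ or $\|M\|$.* Removing coordinates from $u_e$ decreases $M$ entrywise. This increases neither its spectral radius nor $F=\sum_{r\ge0}\mathbf 1^\top M^r\mathbf 1$.

When $G$ enters level $\ell$, its old terms disappear and $D$ decreases by at least $\frac{2^{-\ell}}{4t}\operatorname{diag}(\mathbf 1_G)$. Since $u_eu_e^\top\preceq\operatorname{diag}(u_e)$, its two new terms sum to at most
$$2B\,8^{-\ell-1}\rho_\ell^{-1}\operatorname{diag}(\mathbf 1_G)=\tfrac{2^{-\ell}}{4t}\operatorname{diag}(\mathbf 1_G).$$
So $M$ decreases in the PSD order, as it also does when a group finishes. Regard the initial state as an update from a state in which all groups are large. Then initially $M\preceq I/2$ and $F\le2n$.

*Steps increase $F$ very little.* The matrix $Q=(I-M)^{-1}$ is symmetric and entrywise nonnegative, so $\|Q\|\le F\le3n$. Along $x+rh$, with unit $h\in W$ and $|r|\le\gamma$, each $\Phi_e$ is multiplied by
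$$\exp\Big(\alpha r\langle g_e,h\rangle-\alpha r^2\sum_iu_{e,i}h_i^2\Big).$$
By (1), the first three derivatives of this factor have absolute value at most 1. The first three derivatives of $M$ therefore have norm at most 1. As $\gamma\le1/(6n)$, we have $M\prec I$ and $\|Q\|\le6n$ along the whole segment.

Differentiating $Q$ three times gives 13 products, counted with multiplicity, each with at most four factors $Q$. Hence $|F'''|\le13n(6n)^4$. By Lemma 4 and Taylor's theorem, the step increases $F$ by at most $2808n^5\|\xi\|^3$. The total increase is at most $2808n^6\gamma<n$.

*The weights stay bounded.* A new weight is at most $B/8$. A weight below $16B$ at most doubles in one step. A weight of at least $16B$ cannot increase, because $h\perp g_e$ and $Z_e$ is concave.

Finally, fix $G$. Its sum is constant while it is large, and changes by at most $B$ after it finishes. All groups are finished when the pair steps begin. At level $\ell$, the bound on $\Phi_e$ gives $Z_e\le\alpha^{-1}\ln(256\cdot8^\ell)$ for both signs. At most $\rho_\ell$ coordinates of $G$ move at this level, so
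$$|x(G)-\bar x(G)|\le\sqrt{Bt}\;2^{-\ell}\big(1+\alpha^{-1}\ln(256\cdot8^\ell)\big).$$
These bounds sum to $O(\sqrt t)$. ∎

**Lemma 6.** *For every set $R$, every $\theta\in(0,1/160]$ and every $z>0$, the inequality*
$$y(R)\ge(1-80\theta)\,x^0(R)-z/\theta\tag{4}$$
*fails with probability at most $2e^{-z}$. The same holds if only pair steps are used. Given $\theta$ and a list of $m$ sets, a deterministic polynomial-time version of Round satisfies Lemma 5 and achieves (4) for all of them with $z=\ln(2m)$.*

*Proof.* Let $\chi(r)=\theta r+80\theta^2r^2$, so $0\le\chi'\le2\theta$ on $[0,1]$. Put $\Psi_R=\exp(-\sum_{i\in R}\chi(x_i))$.

A main step multiplies $\Psi_R$ by $e^{-L-H}$, where
$$L=\sum_{i\in R}\chi'(x_i)\xi_i,\qquad H=80\theta^2\sum_{i\in R}\xi_i^2.$$
Since $|L|\le1/2$ and $0\le H\le1/4$,
$$e^{-L-H}\le1-L-H+(L+H)^2\le1-L+2L^2-H/2.$$
By (2) and (3), $\mathbb EL=0$ and $2\,\mathbb EL^2\le\mathbb EH/2+8\theta^2\gamma^2/n$. So the conditional expectation of $\Psi_R$ grows by a factor of at most $1+8\theta^2\gamma^2/n$. Over all main steps the factor is at most $e^{24\theta^2}\le2$.

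Along a pair direction that involves a coordinate of $R$, we have $\Psi_R''\le(4\theta^2-160\theta^2)\Psi_R\le0$. Along any other pair direction, $\Psi_R$ is constant. By Jensen's inequality, pair steps do not increase $\mathbb E\Psi_R$. Therefore
$$\mathbb E\exp\big(\theta x^0(R)-(\theta+80\theta^2)\,y(R)\big)\le2.$$
Markov's inequality and $1/(1+80\theta)\ge1-80\theta$ give (4). Restoring the integer parts preserves (4).

Each step has at most $2n$ outcomes. Always choosing one that minimizes $\sum_Re^{\theta x^0(R)}\Psi_R$ keeps this sum at most $2m$. This gives the deterministic statement. ∎

### 4.2 From Rounding to Nets

Let $\varepsilon\in(0,1]$ and $\varphi\in(0,1)$, and let $s$ be an integer with
$$s\ge\frac C\varepsilon\Big(d\ln\frac2\varepsilon+\ln\frac2\varphi\Big),\tag{5}$$
where $C$ is a sufficiently large absolute constant.

**Algorithm.** Let $J$ be the least integer with $2^J\ge\max\{2s,\ln^2(n+1)\}$. Set $x^{(J+1)}=sw$, and for $j=J,\dots,0$ set
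$$x^{(j)}=2^{-j}\,\mathrm{Round}\big(2^jx^{(j+1)}\big).$$
At stage $J$, use only pair steps, and repeat the stage until every secondary group's sum in $x^{(J)}$ is within $\sqrt t$ of its quota. Return the multiset $S$ with multiplicities $x^{(0)}$.

**Correctness and runtime analysis.**

**Lemma 7.** *Each attempt at stage $J$ succeeds with probability at least $1/2$. With probability at least $1-\varphi$, the output is an $\varepsilon$-net.*

*Proof.* Let $y$ be the result of pair steps applied to $x^0=2^Jsw$. Each increment satisfies $\sum_G\xi(G)^2\le t\|\xi\|^2$. Martingale increments are orthogonal, so
$$\mathbb E\sum_G\big(y(G)-x^0(G)\big)^2\le t\sum_p\operatorname{Var}(y_p)\le ts2^J\le t4^J/2.$$
Markov's inequality proves the first claim.

For $j<J$, the support of $x^{(j+1)}$ has at most $s2^{j+1}$ points. The ranges have at most $m_j=(es2^{j+1}/d)^d$ traces on it. At stage $J$ there are at most $m_J=(n+1)^d\le\exp(d2^{J/2})$ traces. Put
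$$\theta_j=2^{-j/4}/4000,\qquad z_j=\ln(2^{j+3}m_j/\varphi),\qquad\Lambda=d\ln(2s/d)+\ln(2/\varphi).$$
Then $z_j=O(2^{j/2}\Lambda)$.

Condition on the earlier stages and apply Lemma 6 to every trace. Except with probability $\varphi2^{-j-2}$, all ranges satisfy
$$x^{(j)}(R)\ge(1-80\theta_j)\,x^{(j+1)}(R)-2^{-j}z_j/\theta_j.$$
The repetition at stage $J$ at most doubles its failure probability. The total failure probability is therefore at most $\varphi$.

We have $\sum_j80\theta_j<1/4$ and $\sum_j2^{-j}z_j/\theta_j=O(\Lambda)$. Hence all ranges satisfy
$$x^{(0)}(R)\ge\tfrac34s\,w(R)-O(\Lambda).$$
Finally, $\Lambda=d\ln(2/\varepsilon)+\ln(2/\varphi)+d\ln(\varepsilon s/d)$. By (5), $\Lambda/(\varepsilon s)$ tends to zero uniformly as $C$ grows. For large $C$, every range with $w(R)\ge\varepsilon$ receives at least $\varepsilon s/2>0$ points. ∎

**Theorem 8.** *Let $(X,\mathcal R)$ have VC dimension at most $d$, with weights $w$, any number of colors, and at most $t$ secondary groups per point. For every integer $s$ satisfying (5), a randomized algorithm returns a multiset $S$ of size $s$ such that:*

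1. *every color and every single point receives its quota rounded up or down;*
2. *$\big||S\cap G|-s\,w(G)\big|=O(\sqrt t)$ for every $G\in\mathcal G$;*
3. *$S$ is an $\varepsilon$-net with probability at least $1-\varphi$.*

*The algorithm does not read the ranges and takes expected time $O(t(n+s^{O(1)}))$ in the model of Section 3. If the ranges are listed, a deterministic algorithm returns an $\varepsilon$-net satisfying 1 and 2, for every $s$ satisfying (5) with $\varphi=1/2$. Its time is polynomial in $n,m,t,\log s$.*

*Proof.* Stage $j$ rounds every coordinate and color sum to an adjacent multiple of $2^{-j}$. Such a rounding never crosses an integer, which proves 1. Stage $j$ changes a secondary sum by $O(2^{-j}\sqrt t)$, which proves 2. Lemma 7 gives 3.

An attempt at stage $J$ takes $O(tn)$ time. Each later stage has $O(s^2+s\log^2n)$ nonzero coordinates. Since $(s\log n)^{O(1)}=O(n+s^{O(1)})$, the time bound follows.

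For the deterministic algorithm, use the deterministic Round at every stage, including stage $J$, on the distinct traces. The calculation in Lemma 7 applies because $\ln(2m_j)\le z_j$. ∎

For uniform weights and $s\le n$, item 1 makes $S$ a set. If the color quotas are integers, $S$ is exactly fair in the sense of [1].

### 4.3 The Error Cannot Be Reduced

The size in Theorem 8 is optimal by [11]. The usual Hadamard example, repeated at many scales, shows that the error is optimal too.

**Proposition 9.** *Let $t\ge2$ be a power of two and let $\varepsilon=1/t$. There are arbitrarily large instances with uniform weights, VC dimension 1 and $t$ secondary groups per point, in which every $\varepsilon$-net of size at most $n/2$ misses some quota by at least $\sqrt t/8$.*

*Proof.* Let $H$ be a Hadamard matrix of order $t$. For $i\in[t]$ and $0\le j\le J$, create $2^j$ points of type $(i,j)$. Range $i$ consists of the points with first index $i$. These $t$ ranges are disjoint and have weight $1/t$ each, so a net $S$ has at least $t$ points. For $a\in[t]$ and $\sigma=\pm1$, group $(a,j,\sigma)$ consists of the types $(i,j)$ with $H_{ai}=\sigma$.

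Let $p=|S|/n\le1/2$. Since $n<t2^{J+1}$, we have $p2^J>1/2$. Thus some $j$ satisfies $1/4<p2^j\le1/2$.

Let $e_i$ be the number of selected points of type $(i,j)$ minus $p2^j$. Then $|e_i|\ge1/4$, so
$$\|He\|_\infty\ge\|He\|_2/\sqrt t=\|e\|_2\ge\sqrt t/4.$$
Each entry of $He$ is the difference between the errors of two groups. ∎

## 5 Fair Geometric Hitting Set

Throughout this section the ranges are listed.

### 5.1 Overlapping Groups

Give each secondary group a rational interval $I_G$ of admissible shares. In this subsection, $\mathsf{OPT}$ is the least size of a fair hitting set whose share of each $G$ lies in $I_G$. We assume that such a set exists.

**Algorithm.** Following [1, 20], maximize $\varepsilon$ over distributions $w$ subject to
$$w(R)\ge\varepsilon\ \ (R\in\mathcal R),\qquad w(X_c)=\tau_c\ \ (c\in[k]),\qquad w(G)\in I_G\ \ (G\in\mathcal G).$$
Run the deterministic algorithm of Theorem 8, taking for $s$ the least multiple of $q$ that satisfies (5) with $\varphi=1/2$.

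The uniform distribution on an optimal solution is feasible, so $1/\varepsilon\le\mathsf{OPT}$. Also $q\le\mathsf{OPT}$. We obtain the following.

**Corollary 10.** *A deterministic polynomial-time algorithm returns a hitting multiset $S$ of size $O(d\,\mathsf{OPT}\log(2\,\mathsf{OPT}))$. Its color ratios are exact, and each $|S\cap G|$ is within $O(\sqrt t)$ of the interval $|S|\cdot I_G$.*

Repeated points can be replaced by unused points with the same memberships, when enough of these exist. The padding steps of [1, 2] need the same kind of supply.

### 5.2 A Fixed Number of Groups

Now let $\mathcal G=\emptyset$ and let the range space be local. Fix $\delta\in(0,1]$. We first solve a budgeted problem. We are given integers $b_1,\dots,b_k\le n$ for which some hitting set $O$ satisfies $|O\cap X_c|\le b_c$ for all $c$. We seek a hitting set with $|S\cap X_c|\le(1+\delta)b_c$ for all $c$.

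Ordinary local search is inadequate here. If $b_1\ll b_2$, removing one point of color 1 may require adding an unbounded number of points of color 2. We therefore exchange boundedly many points of one color and reoptimize the later colors recursively. The recursive call pays a penalty for moving away from the current solution. This makes its error proportional to the size of the exchange, and not to the size of the whole solution.

We need a weighted form of Frederickson's division [14].

**Lemma 11.** *There is an integer constant $c_1$ with the following property. Let a planar graph have vertex set $V$ and weights $0<a_v\le a_{\max}$, and let $\beta\in(0,1]$. There are sets $V_1,V_2,\dots$ covering $V$ such that every edge lies inside one of them, and*
$$a(V_i)\le c_1\beta^{-2}a_{\max},\qquad\sum_ia(V_i)\le(1+\beta)\,a(V).$$

*Proof.* Scale so that $a_{\max}=1$. Take $c_1\ge256c_0^2$ and put $r=c_1\beta^{-2}$. Recursively split every set of weight $W>r$ into $A\cup Z$ and $A'\cup Z$, using Theorem 3. We have $a(Z)\le c_0\sqrt W\le W/12$. So each child has weight at most $3W/4$, and the two children together have weight at most $(1+c_0/\sqrt W)W$.

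By induction, the total weight of the leaves is at most $a(V)$ times the largest product of the factors $1+c_0/\sqrt W$ along a root-to-leaf path. The weights along such a path decrease geometrically and exceed $r$ at every split. The product is therefore at most $\exp(8c_0/\sqrt r)\le e^{\beta/2}\le1+\beta$. ∎

**Algorithm.** Set
$$\eta=1/\lceil10k/\delta^2\rceil,\qquad\eta_j=8^{1-j}\eta,\qquad r_j=c_1\eta_{j+1}^{-2},\qquad b_0=c_1\eta_{k+1}^{-3}.$$
For every color with $b_c<b_0$, enumerate all possibilities for $O\cap X_c$. Delete that color and the ranges hit by the guess. We describe the algorithm for the correct guess. Renumber the remaining colors so that $b_0\le b_1\le b_2\le\cdots$. To simplify notation we still write $k$ for their number; having fewer colors only helps.

Give each point $p\in X_c$ the weight $a_p=1/b_c$, and put $\operatorname{dist}(S,T)=a(S\triangle T)$. Define
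$$\psi(u)=\begin{cases}0,&u\le1,\\(u-1)^2/2,&1\le u\le2,\\u-3/2,&u\ge2,\end{cases}\qquad P(S)=\sum_c\psi\Big(\frac{|S\cap X_c|}{b_c}\Big).$$
The algorithm returns $\mathrm{Search}(1,X,P)$ together with the guessed points.

> **Search**$(j,S,f)$, where $S$ is a hitting set:
>
> 1. If $j=k+1$, return $S$.
> 2. For each $Y\subseteq X_j$ with $|Y|\le r_j$:
>    - Let $S^Y$ agree with $S\triangle Y$ on colors $1,\dots,j$ and contain all points of the later colors. Skip $Y$ if $S^Y$ is not a hitting set.
>    - Compute $S'=\mathrm{Search}\big(j+1,\ S^Y,\ f+\eta_{j+1}\operatorname{dist}(\cdot,S)\big)$.
>    - If $f(S')<f(S)$, replace $S$ by $S'$ and restart step 2.
> 3. Return $S$.

**Correctness and runtime analysis.** For fixed $S$, the function $\operatorname{dist}(T,S)$ is affine in $\mathbf 1_T$, with coefficients $\pm a_p$. Since $\sum_j\eta_j\le1$, every objective $f$ in the recursion is $P$ plus an affine function whose coefficients have absolute value at most $a_p$.

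The function $\psi$ is convex, and its derivative lies in $[0,1]$ and is 1-Lipschitz. The natural extension of $f$ to $\mathbb R^X$ thus satisfies $|\partial_pf|\le2a_p$ and
$$0\le f(T)-f(S)-\langle\nabla f(S),\mathbf 1_T-\mathbf 1_S\rangle\le\tfrac12\operatorname{dist}(S,T)^2.\tag{6}$$

**Lemma 12.** *Every call $\mathrm{Search}(j,S_0,f)$ returns a hitting set $S$ that agrees with $S_0$ on the colors before $j$. For every hitting set $T$ that also agrees with $S_0$ on these colors,*
$$f(S)\le f(T)+\eta_j\operatorname{dist}(S,T).$$

*Proof.* We use downward induction on $j$. The case $j=k+1$ is trivial. Let $j\le k$ and put $\beta=\eta_{j+1}$. The call terminates because $f$ strictly decreases at each restart. Let $S$ be its output.

*Nearby solutions.* Let $T'$ be a hitting set that agrees with $S$ on the colors before $j$ and has $\operatorname{dist}(S,T')\le r_j/b_j$. Then $Y=(S\triangle T')\cap X_j$ has at most $r_j$ points. Also $S^Y\supseteq T'$ is a hitting set, so the last pass of step 2 tried $Y$. By induction, its result $S'$ satisfies
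$$f(S')+\beta\operatorname{dist}(S',S)\le f(T')+\beta\operatorname{dist}(T',S)+\beta\operatorname{dist}(S',T').$$
The triangle inequality and the stopping rule give
$$f(S)\le f(S')\le f(T')+2\beta\operatorname{dist}(S,T').$$
Since $r_j/b_j\le r_j/b_0\le\beta$, the upper bound in (6) yields
$$\langle\nabla f(S),\mathbf 1_{T'}-\mathbf 1_S\rangle\ge-3\beta\operatorname{dist}(S,T').\tag{7}$$

*Arbitrary solutions.* Take $T$ as in the statement and put $\Delta=\operatorname{dist}(S,T)$. Locality gives a planar graph with sides $S\setminus T$ and $T\setminus S$. Its vertices have colors $j$ or later, so their weights are at most $1/b_j$. Apply Lemma 11 with this $\beta$ and $a_{\max}=1/b_j$.

Let $V_i^\circ$ consist of the vertices of $V_i$ that lie in no other set of the division. Define
$$T_i=(S\setminus V_i^\circ)\cup(T\cap V_i).$$
Each $T_i$ is a hitting set. A range meeting $S\cap T$ is still hit. Any other range contains an edge $pp'$ with $p\in S\setminus T$ and $p'\in T\setminus S$. If $p\notin V_i^\circ$, then $p\in T_i$. If $p\in V_i^\circ$, then the edge lies in $V_i$, so $p'\in T_i$.

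Moreover $S\triangle T_i\subseteq V_i$. Hence (7) applies to every $T_i$, and $\sum_i\operatorname{dist}(S,T_i)\le2\Delta$. Write
$$\sum_i(\mathbf 1_{T_i}-\mathbf 1_S)=\mathbf 1_T-\mathbf 1_S+z.$$
The vector $z$ is supported on $S\triangle T$. A vertex lying in $\mu$ sets of the division has $0\le z_p\le\mu-1$. Therefore $\sum_pa_pz_p\le\beta\Delta$, and $\langle\nabla f(S),z\rangle\le2\beta\Delta$.

Summing (7) over $i$ gives
$$\langle\nabla f(S),\mathbf 1_T-\mathbf 1_S\rangle\ge-6\beta\Delta-2\beta\Delta=-\eta_j\Delta.$$
The lower bound in (6) completes the proof. ∎

**Lemma 13.** *If $O$ exists, the algorithm finds a hitting set with $|S\cap X_c|\le(1+\delta)b_c$ for every $c$. Whether or not $O$ exists, it runs in time $m\,n^{2^{O(k)}\delta^{-6}}$.*

*Proof.* Consider the correct guess. The guessed colors are within budget. On the remaining colors, $P(O)=0$ and $a(O)\le k$. Since $u\le\psi(u)+3/2$, we also have $a(S)\le P(S)+3k/2$. Lemma 12 gives
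$$P(S)\le\eta\big(P(S)+5k/2\big),$$
so $P(S)\le5k\eta\le\delta^2/2=\psi(1+\delta)$. Every term of $P$ is nonnegative, and $\psi$ is strictly increasing on $[1,\infty)$. This proves the budget bounds.

The values of each objective are multiples of $\eta_{k+1}/(2\prod_cb_c^2)$ and lie in an interval of length $2n$. A call therefore restarts at most $n^{O(k)}/\eta$ times. Each pass tries at most $(n+1)^{r_j}$ sets, and the recursion has depth $k$. There are at most $(n+1)^{kb_0}$ initial guesses. Finally, $r_j\le b_0=2^{O(k)}\delta^{-6}$. ∎

**Theorem 14.** *Let $(X,\mathcal R)$ be local, with $k$ colors, and let $\delta\in(0,1]$. Assume either DP, or CR with $|X_c|\ge2\tau_c\mathsf{OPT}$ for every $c$. A deterministic algorithm running in time $m\,n^{2^{O(k)}\delta^{-6}}$ returns an exactly fair hitting set, without repeated points, of size at most*
$$q\Big\lceil\frac{(1+\delta)\mathsf{OPT}}q\Big\rceil\le\min\{2\,\mathsf{OPT},\ (1+\delta)\mathsf{OPT}+q\}.$$
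*In particular, FGHS under these assumptions has a 2-approximation for fixed $k$, and a PTAS if the ratios are also fixed.*

*Proof.* For $L=1,2,\dots$, run the budgeted algorithm with $b_c=\tau_cqL$. Stop at the first hitting set that exceeds no budget by more than a factor $1+\delta$. By Lemma 13, this happens for some $L\le\mathsf{OPT}/q$.

Put $s=q\lceil(1+\delta)L\rceil\le2\,\mathsf{OPT}$, and add unused points until color $c$ has exactly $\tau_cs$ points. Under CR, the supply assumption makes this possible. Under DP it is possible if $s\le n$; otherwise return $X$, which is fair and smaller.

For fixed ratios, $q$ is a constant. First try all sets of size at most $q/\delta$. If none is a fair hitting set, then $q<\delta\,\mathsf{OPT}$, and the output has size at most $(1+2\delta)\mathsf{OPT}$. ∎

Keeping only the ranges of weight at least $\varepsilon$ gives the same guarantees for the smallest fair $\varepsilon$-net of a local range space.

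### 5.3 The Factor Two Is Optimal

**Proposition 15.** *Unless P = NP, FGHS has no polynomial-time approximation with factor below 2, even for unit disks, two colors and DP.*

*Proof.* It is NP-hard to decide whether a family of unit disks can be hit by $b$ points of a given set $A$; this is the discrete form of the covering problem of [15]. We may assume that $1\le b\le|A|$ and that $A$ hits every disk.

Color $A$ blue. Outside all disks, add $(b-1)|A|$ blue points and $|A|$ red points. The DP ratio is $b:1$, so $q=b+1$. If $b$ points of $A$ suffice, then $\mathsf{OPT}=b+1$. Otherwise $\mathsf{OPT}\ge2(b+1)$. ∎

## 6 Related Work

**Fair summaries.** The problems studied here were introduced in [1], and [2] gives the best earlier bounds known to us for general VC dimension. Both assume disjoint groups. Their sampling algorithms run in linear time and are much simpler than ours. Additive violations for overlapping groups appear in the fair clustering work of Bera et al. [19].

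**Discrepancy.** The bound $O(\sqrt t)$ for balancing a set system of degree $t$ is the Beck–Fiala conjecture. Guo, Fang and Lu proved it [4] and then gave a polynomial-time algorithm [3], building on Bansal and Jiang [5] and Guillen and Kobzar [6]. That bound is not a contribution of this paper. The corrected row sums, weighted Gram matrix, diagonal reserve and curvature calculation in Section 4.1 follow [3].

Their algorithm follows one descent direction for a potential based on the largest eigenvalue. We use a resolvent potential and retain a large subspace of safe directions. This leaves room for the color constraints and for the tail bound (4). According to [3], Ercan has an existence theorem with convex-order guarantees, which may be an alternative route to a non-algorithmic form of Theorem 8.

Covariance constraints like (2) come from Bansal and Garg [7]. Bansal [8] used them to combine iterated rounding with concentration. Pair steps are due to Srinivasan [9]. Repeated halving is the classical discrepancy construction of nets [10], and is also used in [1].

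**Local search.** Our use of exchange graphs follows Mustafa and Ray [12]. Chaplick et al. [18] used balanced planar divisions to preserve a single cardinality constraint in maximum coverage. The distance penalty in Search is borrowed from proximal methods in convex optimization.

Weighted hitting set for disks and for halfspaces in $\mathbb R^3$ has a constant-factor approximation [16]. With weights $1/b_c$, it violates each budget by a factor $O(k)$. Quasi-polynomial approximation schemes are also known for weighted covering by these objects [17]. Those results control one total weight, whereas Lemma 13 controls $k$ totals separately.

## 7 Conclusion

Nets of worst-case optimal size can respect overlapping groups up to an additive error of $\Theta(\sqrt t)$. For local range spaces with a fixed number $k\ge2$ of disjoint groups, the best polynomial-time factor for FGHS under demographic parity is exactly 2, unless P = NP.

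These results are theoretical. The constants and exponents are large, and we report no experiments. It remains open to find a practical algorithm with the guarantees of Theorem 8, and to make the exponent in Theorem 14 polynomial in $k$.
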